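# Limits of Spectral Clustering with the Optimal Diagonal

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether spectral clustering converges depends on the diagonal of the graph Laplacian. We study the algorithm in which this diagonal is optimized: the Donath–Hoffman semidefinite relaxation for partitions into $r$ equal parts. Our main result concerns weighted graphs with short edges that satisfy volume doubling, a Poincaré inequality, and mild bounds on weights and volumes. On such graphs every solution consists of at most $r^c$ eigenvectors, where $c$ depends on the constants in these assumptions but not on the number of vertices. Moreover, the nonconvex factorization with at least $2r^c$ columns has no spurious local minima. No manifold structure, planted partition, eigengap or genericity is assumed. We also prove limit theorems for random samples, both for fixed strictly positive definite similarities with an atomless distribution and for shrinking neighborhoods in Lipschitz domains. The solutions converge along subsequences to minimizers of a limit problem, and along the whole sequence if the minimizer is unique up to isometry.

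## 1 Introduction

Spectral clustering replaces a balanced cut problem by an eigenvalue problem. Von Luxburg, Bousquet and Belkin (2004) showed that its large sample behavior hinges on the diagonal of the matrix used. For the unnormalized Laplacian, their convergence theorem needs the relevant eigenvalues to avoid the range of the degree function. Otherwise eigenvectors can concentrate on a few points (see also von Luxburg et al., 2008). Normalization avoids this by making the diagonal constant.

This suggests asking what happens for the *best* diagonal. Donath and Hoffman (1973) proposed adding to the Laplacian the diagonal matrix that makes the eigenvalue bound on the cut tightest. With the balance constraint included (Boppana, 1987; Rendl and Wolkowicz, 1995), this is a semidefinite program (Karisch and Rendl, 1998). It is at least as tight as the corresponding spectral relaxation, but it has a drawback. Optimizing the diagonal pushes eigenvalues together, so we do not know how many eigenvectors the solution contains. If this rank grows with the sample size $n$, the embedding has no fixed dimension and is expensive to compute.

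We show that the rank stays bounded for a broad class of graphs with geometric structure, for any fixed number $r$ of clusters and sufficiently short edges. The bound also holds at all local minimizers of the factorized problem. Hence a search over $O(n)$ variables has no spurious local minima and solves the relaxation exactly. We then identify the large sample limits.

The factorization is due to Burer and Monteiro (2003), and Tang and Toh (2021) apply it to the present program. General guarantees need about $\sqrt{2n}$ columns and a generic cost (Boumal et al., 2020), and this order is necessary (Waldspurger and Waters, 2020). On random graphs even the optimal rank of the related Max-Cut program grows polynomially (Bhardwaj and Narayanan, 2026). The results for constant width that we know of give approximate optimality (Mei et al., 2017), or assume a planted or rank one solution (McRae and Boumal, 2024; Rakoto Endor and Waldspurger, 2024) or algebraic structure such as bounded rank-width (Wu, 2026). Fanuel et al. (2022) observe low rank for a related program on data.

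The closest mathematical precedents concern harmonic maps. Karpukhin and Stern (2024, Proposition 1.4) prove that on a closed manifold of dimension three to five, harmonic maps into $S^k$ of Morse index at most $k+1$ lie in subspheres of bounded dimension. Vinokurov (2025) proves in every dimension at least three that a harmonic map of finite spectral index into the Hilbert sphere has finite-dimensional image. Both use regularity theory, which is not available on our graphs. We replace it by an $L^1$ estimate that allows the embedding to be singular.

## 2 Graph Laplacians and the optimal diagonal on finite samples

Consider symmetric weights $w_{ij}\ge0$ on $n$ vertices and a probability vector $\pi$ with positive entries. For scalar or vector valued $f$ we write $\pi(f)=\sum_i\pi_if_i$, and $\|f\|_q$ is the norm in $L^q(\pi)$. The degree, Laplacian and energy are
$$d_i=\frac1{\pi_i}\sum_jw_{ij},\qquad (Lf)_i=\frac1{\pi_i}\sum_jw_{ij}(f_i-f_j),\qquad E(f)=\frac12\sum_{i,j}w_{ij}|f_i-f_j|^2 .$$
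Up to scaling, uniform $\pi$ gives the unnormalized Laplacian and $\pi_i\propto\sum_jw_{ij}$ gives the normalized one.

Fix an integer $r\ge2$ and put $\kappa=1/(r-1)$. We study the problem
$$\text{minimize }E(u)\text{ over }u_i\in\mathbb R^k\text{ with}\quad |u_i|=1,\quad \pi(u)=0,\quad M(u):=\pi(uu^\top)\preceq\kappa I.\tag{$P_k$}$$
A partition into $r$ parts of equal mass gives a feasible point by mapping the parts to the vertices of a regular simplex. Its energy is proportional to the cut. If we weaken $|u_i|=1$ to $\|u\|_2=1$, the problem is solved by eigenvectors $2,\dots,r$ of $L$, which is ordinary spectral clustering. The multipliers of the constraints $|u_i|=1$ form the optimal diagonal. For $r=2$ we obtain the standard relaxation of minimum bisection.

The Gram operator $(\Gamma f)_i=\sum_j\langle u_i,u_j\rangle f_j\pi_j$ has the same nonzero eigenvalues as $M(u)$. In terms of $\Gamma$, the constraints are convex and $E(u)=\operatorname{tr}(L\Gamma)$ is linear. A *solution* is a feasible $u$ whose energy is minimal over all $k$. The *rank* of $u$ is the dimension of the span of the $u_i$. To obtain clusters, draw independent standard Gaussian vectors $g_1,\dots,g_r$ and give vertex $i$ the label $\arg\max_j\langle g_j,u_i\rangle$ (Frieze and Jerrum, 1997).

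For feasible $u$ let $T=\ker(\kappa I-M(u))$. Since $\operatorname{tr}M(u)=1$, we have $\dim T\le r-1$. A field $\xi$ is *tangent* if $\xi_i\perp u_i$ for all $i$. It is *admissible* if in addition $\pi(\xi)=0$ and $\pi(\xi u^\top+u\xi^\top)$ vanishes on $T$. We call $u$ *second-order critical* if there are a function $\lambda$, a vector $b$, and a matrix $B\succeq0$ with range in $T$ such that
$$Lu+b+Bu=\lambda u,\tag{1}$$
$$H(\xi):=Q(\xi)+\pi(\langle\xi,B\xi\rangle)\ge0\quad\text{for all admissible }\xi,\tag{2}$$
where $Q(\xi):=E(\xi)-\pi(\lambda|\xi|^2)$. We use the letters $Q$ and $H$ also for the associated bilinear forms.

## 3 Limit results

Let $A\ge2$ and $h\le1/A$. We call $(w,\pi)$ *$A$-regular at scale $h$* if the vertices carry a metric, with closed balls $\mathcal B(i,\rho)$, such that the following hold for all $i,j,f$ and $h\le\rho\le1/A$.

- **(G1) Short edges.** $w_{ij}=0$ if $\operatorname{dist}(i,j)>h$. Moreover $w_{ij}\le\pi_i\pi_jh^{-A}$ and $A^{-1}\le h^2d_i\le A$.
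- **(G2) Volume.** $\pi(\mathcal B(i,2\rho))\le A\,\pi(\mathcal B(i,\rho))$ and $\rho^A\le\pi(\mathcal B(i,\rho))\le A\rho^{1/A}$.
- **(G3) Poincaré inequality.** $\displaystyle\sum_i\sum_{j\in\mathcal B(i,\rho)}\frac{\pi_i\pi_j|f_i-f_j|^2}{\pi(\mathcal B(i,\rho))}\le A\rho^{1/A}E(f)$.

Multiplying $w$ by a constant does not change $(P_k)$, so the size of the degrees is only a normalization. The usual Poincaré inequality gives (G3) with the better power $\rho^2$.

**Theorem 1 (Bounded rank and absence of spurious minima)** *For every $A$ there is a $c$ such that the following hold for all $r\ge2$, with $R=r^c$, on every graph that is $A$-regular at a scale $h\le1/R$.*

1. *Every solution has rank at most $R$. For every $k$, so does every local minimizer and every second-order critical point of $(P_k)$.*
2. *If $k\ge2R$, all local minimizers and all second-order critical points of $(P_k)$ are solutions.*

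Every feasible point has rank at least $r-1$, so the dependence on $r$ is optimal up to the exponent. Some assumption on the graph is necessary: on the complete graph every feasible point is a solution.

By standard covering arguments, the assumptions hold for connected graphs of bounded degree and large diameter with volume doubling and the usual Poincaré inequality on balls, with $h$ the inverse diameter. Examples are grids of any fixed dimension with weights bounded above and below, and Cayley graphs of finite Heisenberg groups. Proposition 9 verifies the assumptions for random neighborhood graphs on Lipschitz manifolds, down to degrees of order $\log n$.

Now let $X_1,X_2,\dots$ be independent samples from a distribution $P$ on $\mathcal X$, and let $\pi$ be uniform. Let $\mathcal U$ be the set of measurable $u:\mathcal X\to\ell^2$ with $|u|=1$ almost everywhere, $\int u\,dP=0$ and $\int u\otimes u\,dP\preceq\kappa I$. We say that $u^n$ *converges to* $u$ if $O_nu^n\circ\tau_n\to u$ in $L^2(P)$. Here the $O_n$ are linear isometries, and the maps $\tau_n$ push $P$ to the empirical distribution and tend to the identity in probability.

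This implies convergence of the clusters. For each $x$ the variables $\langle g_j,u(x)\rangle$ almost surely have no ties. So if we round with the same $g_j$, the mass on which the labels differ tends to zero in probability.

**Theorem 2 (Convergence for a fixed similarity)** *Let $\mathcal X$ be a compact metric space and let $P$ have no atoms. Let $s\ge0$ be symmetric and continuous, with $\iint s(x,y)f(x)f(y)\,dP\,dP>0$ for all nonzero $f\in L^2(P)$. Put $w_{ij}=s(X_i,X_j)/n^2$. Then almost surely, every subsequence of any sequence of solutions has a further subsequence converging to a minimizer of $\iint s(x,y)|u(x)-u(y)|^2\,dP\,dP$ over $\mathcal U$.*

This covers the Gaussian similarity at every bandwidth. In contrast to the unnormalized theorem of von Luxburg et al. (2004), there is no condition on the range of the degree function.

**Theorem 3 (Convergence for shrinking neighborhoods)** *Let $\mathcal X\subset\mathbb R^m$, $m\ge2$, be a bounded connected Lipschitz domain. Let $P$ have a continuous density $p$ bounded above and away from zero. Let $s_0\ge0$ be non-increasing, positive and continuous at $0$, and zero beyond $1$. Put $w_{ij}=s_0(|X_i-X_j|/h_n)/(n^2h_n^{m+2})$. Assume $h_n\to0$ and $nh_n^m/\log n\to\infty$, with $\log n$ replaced by $(\log n)^{3/2}$ if $m=2$.*

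*Then almost surely, the conclusions of Theorem 1 hold for all large $n$ with a deterministic $R$. Moreover, every subsequence of any sequence of solutions has a further subsequence converging to a minimizer of $\int|\nabla u|^2p^2\,dx$ over $\mathcal U\cap H^1$. This minimizer takes values in a subspace of dimension at most $R$.*

In both theorems the whole sequence converges if the minimizer is unique up to isometry. Uniqueness plays the role that simple eigenvalues play for ordinary spectral clustering.

## 4 Mathematical details

The idea behind Theorem 1 is as follows. If the rank is large, some four-dimensional projection $F$ of $u$ has vanishing local averages. Step 2 shows that $\|LF\|_1/\|F\|_1$ must then be large. Steps 3 and 4 show that the second-order condition bounds this ratio. The bound must be homogeneous in $F$, because $F$ may be arbitrarily small compared with $u$. Step 5 combines these facts, and Steps 6 and 7 treat random samples.

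In Steps 2 to 5, $C$ denotes a number between $1$ and $r^{c}$, where $c$ depends only on $A$. Its value may change from line to line, and we assume $h\le1/C$ wherever needed. Matrices carry the Frobenius norm, and $P_S$ is the orthogonal projection onto a subspace $S$.

**Step 1: Duality.**

Parts 2 and 3 of the next proposition adapt standard arguments (Burer and Monteiro, 2003; Journée et al., 2010). Put $\pi_*=\max_i\pi_i$.

**Proposition 4 (Solutions and critical points)**

1. *Let $9\pi_*\le\delta\le1$ and $\delta\le c_i\le2$. There is a field $v$ with $|v_i|^2=c_i$, $\pi(v)=0$ and $M(v)\preceq3\pi_*I$.*
2. *If $\pi_*\le\kappa/18$, every solution is second-order critical.*
3. *A second-order critical point of rank less than $k$ is a solution.*

*Proof.* (1) For $x\ge0$ put $v_i=(\sqrt{x_j}(\delta_{ij}-\pi_j))_j$. Then $\pi(v)=0$, $M(v)\preceq\pi_*\|x\|_\infty I$, and $|v_i|^2=x_i-2\pi_ix_i+\sum_j\pi_j^2x_j$. This linear map of $x$ is within $3\pi_*$ of the identity in the maximum norm. Solving $|v_i|^2=c_i$ therefore gives $\|x\|_\infty\le3$ and $x_i\ge c_i-9\pi_*\ge0$.

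(2) The optimal value is a convex function of the prescribed numbers $|u_i|^2$, and by (1) it is finite near $(1,\dots,1)$. Let $(\pi_i\lambda_i)_i$ be a subgradient there. The Gram operator of a solution then minimizes $\operatorname{tr}((L-\lambda)\Gamma)$ subject only to $0\preceq\Gamma\preceq\kappa I$ and $\Gamma\mathbf 1=0$.

Let $L_\lambda$ be the compression of $L-\lambda$ to functions of mean zero. Then $\Gamma$ equals $\kappa I$ on the negative eigenspaces of $L_\lambda$ and vanishes on the positive ones. After a rotation, the nonzero coordinates $f_j$ of $u$ are thus orthogonal eigenfunctions of $L_\lambda$ with eigenvalues $-\beta_j\le0$. Those with $\beta_j>0$ span the negative eigenspaces and satisfy $\|f_j\|_2^2=\kappa$. Setting $\beta_j=0$ for zero coordinates, we get equation (1) with $B=\operatorname{diag}(\beta_j)$. For admissible $\xi$ with coordinates $\xi^l$,
$$Q(\xi)\ge-\frac1\kappa\sum_{j,l}\beta_j\,\pi(\xi^lf_j)^2=-\frac1\kappa\sum_{j,l}\beta_j\,\pi(f_l\xi^j)^2\ge-\sum_j\beta_j\|\xi^j\|_2^2 ,$$
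which is condition (2).

(3) Diagonalize $B$ on $T$. The corresponding coordinates $f_j$ of $u$ are eigenfunctions of $L_\lambda$ with eigenvalues $-\beta_j$. Take a unit vector $e$ orthogonal to all $u_i$. If a scalar function $a$ is orthogonal to $\mathbf 1$ and to these $f_j$, then $ae$ is admissible, so $Q(a)\ge0$. Hence every feasible $v$, in any dimension, satisfies
$$E(v)-\pi(\lambda)=Q(v)\ge-\kappa\operatorname{tr}B=E(u)-\pi(\lambda).\qquad\square$$

**Step 2: Analysis on regular graphs.**

By (G1), an $\ell$-Lipschitz function has energy at most $A\ell^2$. For $3h\le\rho\le1/(8A)$ choose a maximal $\rho$-separated set $\{x_l\}$. Put $\tilde\psi_l=\min\{1,(2-\operatorname{dist}(\cdot,x_l)/\rho)_+\}$ and $\psi_l=\tilde\psi_l/\sum_j\tilde\psi_j$. By (G2) there are at most $C\rho^{-A}$ of these functions, and at most $C$ are nonzero at any vertex. Define
$$G_\rho f=\sum_l\psi_l\,\frac{\pi(\psi_lf)}{\pi(\psi_l)} .$$
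This operator has rank at most $C\rho^{-A}$ and is a contraction on $L^1$ and $L^\infty$. The function $G_\rho f$ is $C\|f\|_\infty/\rho$-Lipschitz. By doubling, the $(i,j)$ entry of $G_\rho$ is at most $C\pi_j/\pi(\mathcal B(i,4\rho))$, and it vanishes unless $j\in\mathcal B(i,4\rho)$. Jensen's inequality, (G3) and (G2) give
$$\|f-G_\rho f\|_2^2\le C\rho^{1/A}E(f),\qquad\|G_\rho f\|_\infty\le C\rho^{-A}\|f\|_1.\tag{3}$$

If the support of $f$ has mass at most $a\le1/C$, then $\|G_\rho f\|_2^2\le C\rho^{-A}a\|f\|_2^2$. Choosing $\rho=\max\{3h,(4Ca)^{1/A}\}$ and writing $\sigma=A^{-2}$, we obtain
$$\|f\|_2^2\le C(a^\sigma+h^{1/A})E(f).\tag{4}$$

Put $\mathrm{TV}(f)=h\sum_{i,j}w_{ij}|f_i-f_j|$. The next proof uses the truncation method of Boccardo and Gallouët (1989).

**Proposition 5 (Estimates in $L^1$)** *Let $f$ be scalar with $\|f\|_1+\|Lf\|_1\le1$. Then $\mathrm{TV}(f)\le C(\|f\|_1^{1/4}+h)$. If moreover $G_\rho f=0$, then $\|f\|_1\le C\rho^{\sigma/(2A)}$.*

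*Proof.* Let $t$ range over integer powers of two, and let $f^t$ be $f$ truncated to $[-t,t]$. Choose $t_*\in[h^{-A},2h^{-A})$.

We first treat values above $t_*$. We have $f_i=(Lf)_i/d_i+\sum_jw_{ij}f_j/(\pi_id_i)$, and by (G1) the last term has modulus at most $t_*$. Thus $|f-f^{t_*}|\le Ah^2|Lf|$, which gives
$$\|f-f^{t_*}\|_1\le Ah^2,\qquad \mathrm{TV}(f-f^{t_*})\le Ch.$$

Next write $f^{t_*}=\sum_{t<t_*}D_t$ with $D_t=f^{2t}-f^t$, and put $y_t=t\,\pi(|f|>t)\le\min\{t,\|f\|_1\}$. Since $D_t$ is a non-decreasing $1$-Lipschitz function of $f$, we have $E(D_t)\le\pi(D_t\,Lf)\le t$. Likewise $E(f^t)\le t$. As $D_t$ is supported on $\{|f|>t\}$, Cauchy–Schwarz and (G1) give
$$\|D_t\|_1\le y_t,\qquad\mathrm{TV}(D_t)\le C\sqrt{y_t}.$$

For $C\le t<t_*$, inequality (4) applied to $D_t$ yields $t^2\pi(|f|>2t)\le C(t^{-\sigma}+h^{1/A})t$. In this range $h^{1/A}\le Ct^{-\sigma}$. Hence $y_t\le Ct^{-\sigma}$ for $1\le t\le t_*$. The first claim follows by summing $\sqrt{y_t}\le\|f\|_1^{1/4}\min\{t,Ct^{-\sigma}\}^{1/4}$.

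If $G_\rho f=0$ and $1\le t\le t_*$, then
$$\|f\|_1\le2\|f-f^t\|_1+\|f^t-G_\rho f^t\|_2\le C\big(t^{-\sigma}+h^2+\rho^{1/(2A)}t^{1/2}\big).$$
Take $t$ of order $\rho^{-1/(2A)}$. $\square$

**Step 3: Admissible fields and bounds on the multipliers.**

Let $u$ be feasible. For $|x|\le1$ put $\varphi(x)=(1,\kappa^{-1/2}P_Tx)\in\mathbb R\times T$. Then $|\varphi(x)|^2\le r$ and $\pi(\varphi(u)\varphi(u)^\top)=I$. Let $\mathcal Z$ be the space of linear maps $\mathbb R\times T\to\mathbb R^k$, and define
$$\mathcal C(\xi)=\pi\big(\xi\,\varphi(u)^\top\big)+\pi\big(u\,(0,\kappa^{-1/2}P_T\xi)^\top\big)\in\mathcal Z .$$
A tangent field is admissible exactly if $\mathcal C(\xi)=0$. Also $|\mathcal C(\xi)|\le C\|\xi\|_1$.

We repair the constraints by rotations that vary from vertex to vertex. For a field $\theta$ with $|\theta_i|\le1$ and $z\in\mathcal Z$, put
$$\chi_\theta(z)_i=\Omega_iu_i,\qquad\Omega_i=z\varphi(\theta_i)\,\theta_i^\top-\theta_i\,(z\varphi(\theta_i))^\top .$$
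This field is tangent because $\Omega_i$ is antisymmetric.

**Proposition 6 (Repairing the constraints)** *If $\|\theta-u\|_1\le1/(16r)$, there is a subspace $W_\theta\subset\mathcal Z$ of codimension at most $C$ such that every $y\in W_\theta$ equals $\mathcal C(\chi_\theta(z))$ for some $z$ with $|z|\le2|y|$.*

*Proof.* Write $\mathcal C(\chi_\theta(z))=zJ+K(z)$ with $J=\pi(\langle\theta,u\rangle\varphi(\theta)\varphi(u)^\top)$. Then $|J-I|\le2r\|\theta-u\|_1\le1/8$. The map $K$ is the $\pi$-average of the maps
$$z\mapsto-\langle z\varphi(\theta_i),u_i\rangle\,\theta_i\varphi(u_i)^\top+u_i\,(0,\kappa^{-1/2}P_T\chi_\theta(z)_i)^\top .$$
Each of these has rank at most $r$ and norm at most $C$. So $K$ has nuclear norm at most $C$, and $|K(z)|\le|z|/4$ on a subspace of codimension at most $C$. On that subspace $|\mathcal C(\chi_\theta(z))|\ge|z|/2$. Let $W_\theta$ be its image. $\square$

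Put $V_i=(2\pi_i)^{-1}\sum_jw_{ij}|u_i-u_j|^2$, so that $\pi(V)=E(u)$. Equation (1) implies
$$\lambda=V+\langle b,u\rangle+\langle Bu,u\rangle.\tag{5}$$
We will use the tangent fields $\eta_e=e-\langle e,u\rangle u$. Averaging a second variation over such fields is a classical device for harmonic maps (Leung, 1982), and it also appears in Mei et al. (2017).

**Proposition 7 (Bounded multipliers)** *If $u$ is second-order critical and $k\ge C$, then $\Lambda:=E(u)+|b|+\operatorname{tr}B\le C$.*

*Proof.* Put $N(\xi)^2=E(\xi)+\pi((V+|b|+\operatorname{tr}B)|\xi|^2)$. By (5), $|H(\xi,\xi')|\le N(\xi)N(\xi')$ for all fields.

(a) *Scalar test functions.* Let $a$ be a scalar function whose support has mass at most $\delta$. Apply Proposition 6 with $\theta=u$. The vectors $e\perp T$ with $\mathcal C(a\eta_e)\in W_u$ form a subspace of dimension at least $k-C\ge k/2$. For $e$ in an orthonormal basis of it, we get admissible fields
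$$a\eta_e-\chi_u(z_e)=ae-y_e,\qquad y_e=a\,uu^\top e+\chi_u(z_e),\qquad|z_e|^2\le C\delta\|a\|_2^2 .$$

The inequality $|a_iu_iu_i^\top-a_ju_ju_j^\top|^2\le(a_i-a_j)^2+(a_i^2+a_j^2)|u_i-u_j|^2$ gives $\sum_eN(a\,uu^\top e)^2\le3N(a)^2$. The vector $\chi_u(z)_i$ is a function of $u_i$ whose size and Lipschitz constant are at most $C|z|$. So $N(\chi_u(z))^2\le C|z|^2\Lambda$.

For $0<\varepsilon\le1$ we have $0\le H(ae-y_e)\le Q(a)+\varepsilon N(a)^2+2\varepsilon^{-1}N(y_e)^2$. Averaging over $e$ gives
$$\pi(\lambda a^2)\le E(a)+\Big(\varepsilon+\frac{24}{\varepsilon k}\Big)N(a)^2+\frac{C\delta}{\varepsilon}\Lambda\|a\|_2^2 .$$
Choose $\varepsilon=\kappa/54$, require $k\ge24/\varepsilon^2$, and take $\delta=1/C$ small enough. Then
$$\pi(\lambda a^2)\le E(a)+\frac\kappa{27}N(a)^2+\frac\kappa{25}\Lambda\|a\|_2^2.\tag{6}$$

(b) *Summation.* Put $\zeta_l=\tilde\psi_l/(\sum_j\tilde\psi_j^2)^{1/2}$, at a radius $1/C$ so small that all supports have mass at most $\delta$. Then $\sum_l\zeta_l^2=1$ and $\sum_lE(\zeta_l)\le C$. Let $f=\langle u,b\rangle/|b|$, or $f=0$ if $b=0$. For $a_l=\zeta_l(4+f)$ we have $\sum_lE(a_l)\le2E(u)+C$ and $\sum_lN(a_l)^2\le27\Lambda+C$. Summing (6) over $l$ gives
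$$\pi(\lambda(4+f)^2)\le2E(u)+2\kappa\Lambda+C .$$

Put $Y=E(u)+\kappa\operatorname{tr}B+|b|\pi(f^2)$. We have $(4+f)^2\ge9$, $f(4+f)^2\ge16f+7f^2$ and $\pi(f)=0$. By (5), the left side above is therefore at least $2E(u)+7Y$. Averaging (1) gives $b=\pi(\lambda u)$, so $|b|=\pi(\lambda f)\le Y$. Thus $\kappa\Lambda\le2Y$, and $\frac72\kappa\Lambda\le2\kappa\Lambda+C$. $\square$

**Step 4: The main estimate.**

Let $S\subset\mathbb R^k$ be four-dimensional with $P_Su\ne0$. Put $F=P_Su/\|P_Su\|_1$. Write $F_i=g_i\omega_i$ with $g_i=|F_i|$ and unit vectors $\omega_i\in S$. Let $\Pi_i$ be the projection onto the three-dimensional space $S\cap\omega_i^\perp$, and note that $\Pi_iu_i=0$. For $e\in S$ define the tangent field
$$(\alpha_e)_i=g_i\Pi_ie .$$
For unit $e$ we have $|(\alpha_e)_i-(\alpha_e)_j|\le3|F_i-F_j|$, because $|g_i\omega_i\omega_i^\top-g_j\omega_j\omega_j^\top|^2\le2|F_i-F_j|^2$.

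**Proposition 8 (Homogeneous bound)** *Let $u$ be feasible and satisfy (1) with $\Lambda\le C$. Let $S$ be orthogonal to $b$ and $T$, and let $\theta$ be $C$-Lipschitz with $|\theta_i|\le1$. Suppose that for each $e$ in an orthonormal basis of $S$ there is a $z_e$ with $|z_e|\le C$ and $H(\alpha_e+\eta_e-\chi_\theta(z_e))\ge0$. Then $\|LF\|_1\le C$.*

*Proof.* Projecting (1) onto $S$ gives $LF=\lambda F$. Put $\Phi=\pi(Vg)$. By (5), $\|LF\|_1\le\Phi+C$, so it suffices to bound $\Phi$. Write $\chi_e=\chi_\theta(z_e)$. As $B\alpha_e=0$, the hypothesis gives
$$0\le\sum_e\big[Q(\alpha_e)+2Q(\alpha_e,\eta_e)-2Q(\alpha_e,\chi_e)+H(\eta_e-\chi_e)\big].\tag{7}$$
We estimate the four terms in turn.

(a) Put $c_{ij}=\langle\omega_i,\omega_j\rangle$. The equation for $F$ gives $\pi_i(d_i-\lambda_i)g_i^2=\sum_jw_{ij}g_ig_jc_{ij}$. Since $\operatorname{tr}\Pi_i=3$ and $\operatorname{tr}\Pi_i\Pi_j=2+c_{ij}^2$,
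$$\sum_eQ(\alpha_e)=\sum_{i,j}w_{ij}g_ig_j(3c_{ij}-2-c_{ij}^2)=-\sum_{i,j}w_{ij}g_ig_j(1-c_{ij})(2-c_{ij})\le0 .$$

(b) We have $Q(\alpha_e,\eta_e)=\pi(\langle\alpha_e,(L-\lambda)\eta_e\rangle)$. Using $Le=0$ and $\Pi_iu_i=0$, and then $\lambda\ge V-|b|$, we find
$$\sum_eQ(\alpha_e,\eta_e)=-3\pi(\lambda g)+\sum_{i,j}w_{ij}g_i|\Pi_i(u_j-u_i)|^2\le-3\Phi+3|b|+2\Phi\le-\Phi+C .$$

(c) Fix $e$ and omit it from the notation. By (1),
$$((L-\lambda)\chi)_i=-\Omega_i(b+Bu_i)+\frac1{\pi_i}\sum_jw_{ij}(\Omega_i-\Omega_j)u_j .$$
The first term contributes at most $C$ to $|Q(\alpha,\chi)|$. After symmetrizing in $i$ and $j$, the second contributes
$$\frac12\sum_{i,j}w_{ij}\Big[\langle\alpha_i-\alpha_j,(\Omega_i-\Omega_j)u_j\rangle+\langle\alpha_j,(\Omega_i-\Omega_j)(u_j-u_i)\rangle\Big].$$
Along edges $|\Omega_i-\Omega_j|\le Ch$. By Cauchy–Schwarz, $h\sum_{i,j} w_{ij}g_j|u_i-u_j|\le h\,\pi(dg)^{1/2}(2\Phi)^{1/2}\le C\sqrt\Phi$. Hence
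$$|Q(\alpha,\chi)|\le C\big(1+\mathrm{TV}(F)+\sqrt\Phi\big).$$

(d) The field $\eta_e-\chi_e$ is bounded by $C$, and its increments along edges are at most $C(|u_i-u_j|+h)$. So $H(\eta_e-\chi_e)\le C$.

Finally, Proposition 5, rescaled and applied to the four coordinates of $F$, gives $\mathrm{TV}(F)\le C(1+\Phi)^{3/4}+Ch(1+\Phi)$. Inserting everything into (7),
$$2\Phi\le C(1+\Phi)^{3/4}+Ch(1+\Phi).$$
For $h\le1/C$ this implies $\Phi\le C$. $\square$

**Step 5: Proof of Theorem 1.**

The dimension count follows the pattern of Colding and Minicozzi (1997) and Kleiner (2010), which Lee and Makarychev (2008) used for eigenvalue multiplicities.

*Second-order critical points.* We may assume $k\ge C$, since otherwise the rank bound is trivial. So Proposition 7 applies. By (3) we can choose $\rho_1=1/C$ such that $\theta=G_{\rho_1}u$ satisfies $\|\theta-u\|_1\le1/(16r)$. This field is $C$-Lipschitz and bounded by one.

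Let $\rho_2$ be a second radius, to be fixed below. We impose the following linear conditions on $e\in\mathbb R^k$:
$$e\perp b,\quad e\perp T,\quad\mathcal C(\eta_e)\in W_\theta,\quad ex^\top\in W_\theta\ \text{ for all }x\in\mathbb R\times T,\quad G_{\rho_2}\langle e,u\rangle=0.\tag{8}$$
They define a subspace of codimension at most $C\rho_2^{-A}$. Suppose the rank of $u$ is at least this bound plus four. Then the span of the $u_i$ contains a four-dimensional space $S$ on which (8) holds, and $P_Su\neq0$.

The field $\alpha_e$ takes values in $S$, and $S\perp T$. So all columns of $\mathcal C(\alpha_e)$ lie in $S$, and (8) gives $\mathcal C(\alpha_e+\eta_e)\in W_\theta$. For unit $e$ this matrix has norm at most $C$. Proposition 6 provides $z_e$ with $|z_e|\le C$ such that $\alpha_e+\eta_e-\chi_\theta(z_e)$ is admissible.

By (2) and Proposition 8, $\|LF\|_1\le C$, with a constant independent of $\rho_2$. Since $G_{\rho_2}F=0$, Proposition 5 yields
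$$1=\|F\|_1\le C\rho_2^{\sigma/(2A)}.$$
This is false for a suitable $\rho_2=1/C$. Hence the rank is at most $C$. By Proposition 4 and $\pi_*\le Ah^{1/A}$, this covers all solutions.

*Local minimizers.* At a local minimizer $u^*$ the constraints may be degenerate, so we use a penalty. Let $u^\gamma$ minimize
$$E(u)+\gamma|\pi(u)|^2+\gamma\operatorname{tr}(M(u)-\kappa I)_+^3+\|u-u^*\|_2^4$$
over the unit vector fields in a small closed neighborhood of $u^*$. Let $\gamma\to\infty$ with the graph and $k$ fixed. Every limit point $u$ is feasible and satisfies $E(u)+\|u-u^*\|_2^4\le E(u^*)$. Hence $u^\gamma\to u^*$.

Let $T^\gamma$ be the spectral subspace of $M(u^\gamma)$ that converges to $T$. The penalized objective is twice continuously differentiable. Its optimality conditions give (1) up to an error $o(1)$, with $\lambda$ defined by (5) and
$$b^\gamma=\gamma\pi(u^\gamma),\qquad B^\gamma=3\gamma(M(u^\gamma)-\kappa I)_+^2 .$$
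They also give $H(\xi)\ge-o(1)\|\xi\|_2^2$ for fields admissible with respect to $(u^\gamma,T^\gamma)$. Indeed, for such fields the first variation of $\pi(u)$ is zero, and that of $M$ is supported on eigenspaces with eigenvalues below $\kappa$, where the penalty is flat.

We have $\pi(u^\gamma)=o(1)$, and $M(u^\gamma)=\kappa I+o(1)$ on $T^\gamma$. So the proof of Proposition 6 applies at $u^\gamma$, with $|J-I|\le1/4$. The proof of Proposition 7 applies with additional errors $o(1)(1+\Lambda)$. Thus $\Lambda\le C$, and along a subsequence the multipliers converge to multipliers satisfying (1) at $u^*$.

Suppose the rank of $u^*$ exceeds the bound found above. Choose four-dimensional spaces $S^\gamma$ in the span of the $u_i^*$ on which (8) holds for $u^\gamma$, and construct $z_e^\gamma$ as before. Along a subsequence, orthonormal bases of $S^\gamma$ and the $z_e^\gamma$ converge. The limit space $S$ satisfies $P_Su^*\ne0$, so the test fields converge too. In the limit all hypotheses of Proposition 8 hold at $u^*$, and $G_{\rho_2}F=0$. This gives the same contradiction and proves part 1.

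*Optimality.* Let $k\ge2R$. Second-order critical points are solutions by Proposition 4. If $u$ is a local minimizer, part 1 lets us place a solution $v$ in the orthogonal complement of the span of the $u_i$. The path $\sqrt{1-t}\,u+\sqrt t\,v$ is feasible, because its Gram operators are convex combinations of feasible ones. Its energy is $(1-t)E(u)+tE(v)$. Local minimality forces $E(u)=E(v)$. $\square$

**Step 6: Neighborhood graphs are regular.**

**Proposition 9 (Random samples)** *Let $\mathcal X$ be a compact metric space covered by finitely many open sets, each bi-Lipschitz to a convex subset of $\mathbb R^m$ with nonempty interior, $m\ge1$. Let $P$ have a density bounded above and away from zero with respect to $m$-dimensional Hausdorff measure. Fix $a\ge1$. There is an $A$ such that, if $h\le1/A$ and $nh^m\ge A\log n$, the following holds with probability at least $1-n^{-2}$. For all symmetric $s_{ij}$ with*
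$$a^{-1}\mathbf 1\{\operatorname{dist}(X_i,X_j)\le h/a\}\le s_{ij}\le a\,\mathbf 1\{\operatorname{dist}(X_i,X_j)\le h\},$$
*the weights $w_{ij}=s_{ij}/(n^2h^{m+2})$ are $A$-regular at scale $h$, for $\pi$ uniform or proportional to $\sum_jw_{ij}$.*

*Proof.* Small balls of radius $\rho$ have $P$-mass of order $\rho^m$. The Voronoi cells of a maximal $h/(8a)$-separated set have diameter at most $h/(4a)$ and mass of order $h^m$. By Chernoff's bound, with the stated probability every cell contains between half and twice its expected number of points.

Divide each cell into pieces of equal mass, one for each of its sample points. Every piece has mass of order $1/n$. It follows that $\pi_i\asymp1/n$ and $\pi(\mathcal B(i,\rho))\asymp\rho^m$ for $h/a\le\rho\le2/A$. This gives (G1) and (G2).

For (G3), extend $f$ to be constant on the pieces. On a convex set, dividing segments into $N$ equal parts and changing variables gives
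$$\iint_{|x-y|\le\rho}|f(x)-f(y)|^2\,dx\,dy\le N^{m+2}\iint_{|x-y|\le\rho/N}|f(x)-f(y)|^2\,dx\,dy .$$
Apply this in each chart, with radius of order $\rho$ and $N$ a large multiple of $\rho/h$. Points at distance at most $h/(2a)$ lie in pieces with $s_{ij}\ge1/a$. We obtain (G3) with the power $\rho^2$. $\square$

**Step 7: Convergence.**

*Proof of Theorem 2.* Almost surely the empirical distributions converge weakly. As $P$ has no atoms, maps $\tau_n$ as in Section 3 exist. Let $\Gamma_n$ be the Gram operator of $u^n\circ\tau_n$ on $L^2(P)$. It belongs to
$$\mathcal K=\{\Gamma:\ 0\preceq\Gamma\preceq\kappa I,\ \ \Gamma\mathbf 1=0,\ \ \operatorname{tr}(\mathbf 1_D\Gamma\mathbf 1_D)\le P(D)\text{ for all measurable }D\}.$$
These are the Gram operators of the maps that satisfy the constraints of $\mathcal U$ with $|u|\le1$ in place of $|u|=1$. The set $\mathcal K$ is weakly compact among Hilbert–Schmidt operators. Minimizing $E$ means maximizing the Hilbert–Schmidt product $\langle s_n,\Gamma_n\rangle$, where $s_n=s\circ(\tau_n\times\tau_n)\to s$ in $L^2(P\otimes P)$.

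(a) *Every weak limit $\Gamma$ maximizes $\langle s,\cdot\rangle$ on $\mathcal K$.* Let $v$ have its Gram operator $\Gamma_v$ in $\mathcal K$. Let $v^n$ be its average over the fibers of $\tau_n$. By Jensen's inequality $v^n$ satisfies the same relaxed constraints. Also $v^n\to v$ in $L^2$, as one sees by approximating $v$ with continuous maps.

Use Proposition 4(1) to complete $\sqrt{1-\delta}\,v^n$ to a unit vector field by further coordinates. The added Gram operator has norm $O(1/n)$ and trace at most one. So the completed field is feasible for large $n$, and $\langle s,\Gamma\rangle\ge(1-\delta)\langle s,\Gamma_v\rangle$. Let $\delta\to0$.

(b) *Every maximizer has $|u|=1$ almost everywhere.* Otherwise $|u|^2\le1-\delta$ on a set $D$ of positive mass. As $P$ has no atoms, there is a bounded nonzero function $a$ supported on $D$ that is orthogonal to $\mathbf 1$ and to the finitely many eigenfunctions of $\Gamma$ with eigenvalue above $\kappa/2$. For small $t>0$ we have $\Gamma+t\,a\otimes a\in\mathcal K$. By the assumption on $s$ this increases the objective, a contradiction.

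Hence $\operatorname{tr}\Gamma=1=\operatorname{tr}\Gamma_n$. For positive operators, weak convergence together with convergence of the traces implies convergence in trace norm (Simon, 2005, Chapter 2). The inequality $\|\Gamma_n^{1/2}-\Gamma^{1/2}\|_{HS}^2\le\|\Gamma_n-\Gamma\|_{\mathrm{tr}}$ of Powers and Størmer (1970) shows that the maps $x\mapsto\Gamma_n^{1/2}(x,\cdot)$ converge in $L^2$. By polar decomposition these maps are isometric images of $u^n\circ\tau_n$. $\square$

*Proof of Theorem 3.* The first assertion follows from Proposition 9, applied to the closure of $\mathcal X$, and the Borel–Cantelli lemma. We may therefore place all solutions in a fixed space of dimension at most $R$.

Put $\mathcal E(f)=c_0\int|\nabla f|^2p^2\,dx$ with $c_0=\frac12\int s_0(|z|)z_1^2\,dz$. We use Theorem 1.4 of García Trillos and Slepčev (2018). Under our assumptions, almost surely, scalar functions $f^n$ with bounded norm and bounded energy have subsequences with $f^n\circ\tau_n\to f$ in $L^2$, and then $\mathcal E(f)\le\liminf E(f^n)$. Applied to the finitely many coordinates of $u^n$, this proves the theorem once we know that
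$$\limsup_nE(u^n)\le\mathcal E(v)\qquad\text{for all }v\in\mathcal U\cap H^1.\tag{9}$$

Rescaling the distribution function of the first coordinate gives a Lipschitz angle $\vartheta(x)$ that is uniform on the circle under $P$. The field $y=\sqrt\kappa\,(\cos j\vartheta,\sin j\vartheta)_{j=1}^{r-1}$ has unit length, mean zero and covariance $\kappa I/2$. Approximate $v$ in $H^1$ by Lipschitz maps $\tilde v$ with finitely many coordinates and $|\tilde v|\le1$. For fixed $\delta\in(0,1)$, the Lipschitz unit fields
$$q=\Big(\sqrt{1-\delta}\,\tilde v,\ \sqrt{1-(1-\delta)|\tilde v|^2}\;y\Big)$$
converge in $H^1$ to $(\sqrt{1-\delta}\,v,\sqrt\delta\,y)$. This limit has mean zero, covariance at most $(1-\delta/2)\kappa I$, and energy $(1-\delta)\mathcal E(v)+\delta\mathcal E(y)$.

For fixed $q$, the sample energy $E(q)$ is, up to a factor tending to one, a U-statistic whose kernel and variance are $O(h_n^{-m})$. Its mean tends to $\mathcal E(q)$. By Bernstein's inequality for U-statistics (Hoeffding, 1963), $E(q)\to\mathcal E(q)$ almost surely. Given $\varepsilon>0$, we may also arrange that $M(q)\preceq(1-\delta/4)\kappa I$ and $|\pi(q)|\le\delta\varepsilon/8$ for large $n$.

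It remains to make the mean exactly zero. We recenter by a geometric median, as in Tang and Toh (2021). For $|x|=\varepsilon$,
$$\Big\langle\pi\Big(\frac{q-x}{|q-x|}\Big),x\Big\rangle\le\varepsilon|\pi(q)|-\frac{\delta\varepsilon^2}4+O(\varepsilon^3),$$
which is negative if $\varepsilon$ is small compared with $\delta$. By Brouwer's theorem the mean vanishes for some $|x|\le\varepsilon$. Recentering changes $M$ by $O(\varepsilon)$ and multiplies the energy by at most $(1-\varepsilon)^{-2}$. For small $\varepsilon$ the new field is therefore feasible.

Letting the approximation error, $\varepsilon$ and $\delta$ tend to zero proves (9). It suffices to do this along one minimizing sequence of maps $v$, so only countably many null sets occur. $\square$

## 5 Conclusions

On regular graphs with sufficiently short edges, optimizing the diagonal raises the number of eigenvectors needed for $r$ clusters from $r-1$ to at most a fixed power of $r$, however many vertices there are. At that width the factorized problem has no spurious local minima. In the two sampling regimes considered, the accumulation points of the solutions minimize an explicit limit problem.

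Several questions remain. Our exponent $c$ is large, and we do not know whether $O(r)$ eigenvectors suffice. We have not bounded the running time of local search or characterized when the limit minimizer is unique. Relaxations with entrywise inequality constraints are not covered by our argument.
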